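# Exact Convex Exemplar Clustering and Facility Location via Column Generation with Sampled Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of exemplar clustering and facility location has one variable for each entry of an $N\times M$ dissimilarity matrix. Yen, Malioutov and Kumar proved that an augmented Lagrangian method with sampled column generation converges linearly on this problem. Their rate depends on a Hoffman constant, and their bound pays for at least one pass over the matrix per digit of accuracy. We replace linear convergence by exact termination and remove both costs. Let $n(g)$ count the columns whose optimal reduced cost is less than a fraction $g$ of the optimal value, and let $T^*=\min_g\{n(g)+g^{-2}\}\le M+1$. Our algorithm finds an exact optimum with high probability after reading $\tilde O(T^*)$ rows and columns. It needs no metric or low-rank structure and no knowledge of $T^*$. We prove that the resulting $\tilde O((N+M)T^*)$ bound on dissimilarity evaluations is optimal up to logarithmic factors, and that the earlier method can need $\Omega(NM)$ work when $T^*$ is constant.

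## 1 Introduction

Exemplar clustering summarizes $N$ samples by a few representatives chosen from $M$ candidates. When each representative has a cost, this is uncapacitated facility location. Its linear programming relaxation recovers the optimal clustering of well-separated data [17], but for large data sets even evaluating the $NM$ dissimilarities is too expensive.

Yen, Malioutov and Kumar [22] addressed this with Greedy AL-BCD, an augmented Lagrangian (AL) method that performs one round of column generation per dual update. Each round scores all candidates using the sign patterns of $R$ random columns. Their main theorem [22, Theorem 6], in the tradition of Hong and Luo [10], states that a primal-dual gap contracts in each iteration by the factor
$$\Big(1+\min\Big\{\frac{R}{2M\gamma_2},\frac{\eta}{\tau}\Big\}\Big)^{-1},\qquad\text{provided that }0<\eta\le \frac{\rho R}{4M\gamma_2}.$$
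Here $\rho$ is the penalty, $\eta$ is the dual step, $\gamma_2\ge6$ depends on a Hoffman constant, and $\tau$ depends on the geometry of the solution set. Gidel, Pedregosa and Lacoste-Julien [8] proved a guarantee of this kind for general polytopes, again with a step size and rate that depend on geometric constants. The bound of [22] charges at least order $M/R$ iterations per digit, and each iteration forms $R$ columns. It therefore never certifies less than $NM$ work.

Other approaches do not close this gap. Randomized primal-dual methods [1, 13] converge linearly at rates set by error-bound constants, and Young's algorithm [23] gives an approximation in work nearly linear in the input. Their guarantees pay for reading the input. Oracle methods give exact solutions [6], but their number of calls grows with the dimension $N$. Sublinear methods for matrix games [5, 9] have cost polynomial in the inverse accuracy. The exact method of Maiti et al. [14] needs small supports for both players, whereas the dual solution here typically has all $N$ coordinates positive. Closest in spirit is Bagaria et al. [2], who find a single medoid with a gap-dependent number of evaluations. The extension to several medoids [19] reproduces a local search and does not give a global optimum.

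In this paper, we give column generation methods whose iteration counts are governed by reduced costs, with no Hoffman constant and no dependence on accuracy. We first modify the AL iteration of [22] so that it takes full dual steps and terminates exactly (Theorem 2). Our main result, Theorem 3, combines exact termination with sampled pricing and reads $\tilde O((N+M)T^*)$ entries in total. Theorem 5 gives a matching lower bound. To our knowledge, this is the first gap-dependent guarantee for solving the relaxation exactly from a vanishing fraction of the matrix. A change of algorithm is necessary: Proposition 1 shows that Greedy AL-BCD does not satisfy such a bound.

## 2 Problem Setup

Given a matrix $\mathbb D\in\mathbb R_{\ge0}^{N\times M}$ and opening costs $\lambda_j>0$, we consider
$$F^*=\min_{W\ge0,\ W\mathbf 1=\mathbf 1}F(W),\qquad F(W)=tr(\mathbb D^TW)+\sum_{j=1}^M\lambda_j\|W_{:,j}\|_\infty. \tag{1}$$
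Problem (3) of [22] is the case $\lambda_j=\lambda$. The costs are known, and $\mathbb D$ is accessed one entry at a time. For every feasible $W$ and every $i$,
$$F(W)\ge\sum_jW_{ij}(\lambda_j+\mathbb D_{ij})\ge\lambda_{\min}. \tag{2}$$

For $A\subseteq[M]$, let $F_A$ be the value of (1) when only the columns in $A$ may be nonzero, with $F_\emptyset=\infty$. Define the column scores and the restricted dual region by
$$s_j(y)=\sum_{i=1}^N[y_i-\mathbb D_{ij}]_+,\qquad C_A=\{y\in\mathbb R^N: s_j(y)\le\lambda_j\ \ \forall j\in A\}.$$
Linear programming duality gives $F_A=\max_{y\in C_A}\mathbf 1^Ty$ for $A\neq\emptyset$. Every maximizer is nonnegative, since raising a negative coordinate to zero changes no score. Each $s_j$ is convex, nondecreasing and 1-Lipschitz in the $\ell_1$ norm.

We write $\|\cdot\|$ for the Euclidean norm, $\Sigma$ for the probability simplex in $\mathbb R^N$, and
$$\Lambda=1+\ln(NM\lambda_{\max}/\lambda_{\min}).$$
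The notation $\tilde O$ hides powers of $\Lambda$ and of $\ln(1/\beta)$, where $\beta$ is the failure probability.

## 3 The Reduced-Cost Profile

For an optimal dual solution $y^*$ of the full problem, put
$$g_j=\frac{\lambda_j-s_j(y^*)}{F^*},\qquad n(g)=\#\{j:g_j<g\}.$$
By complementary slackness, a column with $g_j>0$ vanishes in every optimal solution. Our complexity parameter is
$$T^*=\min_{y^*}\ \min_{0<g\le1}\ \{n(g)+g^{-2}\}. \tag{3}$$
The minimum exists by compactness and lower semicontinuity, and $1\le T^*\le M+1$. Unless stated otherwise, $y^*$ denotes a minimizer. A column counted by $n(g)$ costs one unit in (3), however ill-conditioned the problem on those columns is.

Many near ties can make $T^*$ as large as $M$. The next theorem shows that a slight perturbation of the costs removes them, for every dissimilarity matrix. It uses an exponential-shift argument in the style of [11]. All proofs are given in the appendix.

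**Theorem 1 (Profile under Perturbed Costs).** *Fix $\mathbb D$, $\lambda>0$ and $\delta,\beta\in(0,1)$. Let $\lambda_j=\lambda e^{\nu(E_0-E_j)}$, where $E_0,\dots,E_M$ are independent standard exponential variables and $\nu=\delta/\ln(2(M+1)/\beta)$. Almost surely, all optimal solutions of the perturbed problem have the same nonzero columns. Let $K$ be their number and let $\kappa=F^*/\lambda$. With probability at least $1-\beta$, every $\lambda_j$ lies in $[e^{-\delta}\lambda,e^\delta\lambda]$ and*
$$T^*\le K+\Big(\frac{4e\kappa(K+1)}{\nu\beta}\Big)^2 .$$

If the dissimilarities are bounded and $\lambda$ is proportional to $N$, which is the scaling of $\lambda$ in the experiments of [22], then $\kappa=O(1)$. For fixed $\delta$ and $\beta$, the bound is then $O(K^2\log^2M)$.

## 4 Optimization Algorithm

Both algorithms below increase the dual objective only when every inactive column has a margin of slack. Otherwise they activate a column and push the dual point away from its constraint.

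### 4.1 Augmented Lagrangian with Margin Steps

Let $\Pi_A$ denote Euclidean projection onto $C_A$. Suppose $W\ge0$ minimizes
$$F(W)+y^T(\mathbf 1-W\mathbf 1)+\frac\rho2\|W\mathbf 1-\mathbf 1\|^2$$
over the columns in $A$. This is the subproblem of [22], with multiplier $\alpha=-y$. The full dual step is a proximal step on the dual problem [18], so
$$z(\rho):=y+\rho(\mathbf 1-W\mathbf 1)=\Pi_A(y+\rho\mathbf 1). \tag{4}$$
Algorithm 1 limits the length of this step, as in the boxstep method [16], and adds perceptron updates [7].

**Algorithm 1: AL with Margin Steps** (parameter $\Delta>0$)

Initialize $y=0$, $A=\emptyset$ and $r=\Delta/(4\sqrt N)$. Repeat:

1. Either find $j\notin A$ with $\lambda_j-s_j(y)\le\Delta/2$, or certify that $\lambda_j-s_j(y)\ge\Delta/4$ for all $j\notin A$.
2. If $j$ was found, add it to $A$ and set $y\leftarrow\Pi_A\big(y-\frac{\Delta}{2N}q\big)$, where $q_i=\mathbb 1[y_i>\mathbb D_{ij}]$.
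3. Otherwise, set $y\leftarrow z(\rho)$ for some $\rho>0$ with $\|z(\rho)-y\|=r$. If there is no such $\rho$, return an optimal solution of (1) restricted to $A$.

The oracle of [22] underestimates all scores and is exact on the sampled columns. Hence $\lceil (M/R)\ln(1/\beta)\rceil$ calls implement step 1 with probability $1-\beta$. This still costs a pass over the matrix, which the next algorithm avoids.

### 4.2 Column Generation along an Entropic Path

Write a dual point as $y=\ell p$, with *level* $\ell\ge\lambda_{\min}$ and $p\in\Sigma$. The relative slack of column $j$ is
$$\sigma_j(p,\ell)=\frac{\lambda_j-s_j(\ell p)}{\ell}=\frac{\lambda_j}{\ell}-\sum_i\Big[p_i-\frac{\mathbb D_{ij}}{\ell}\Big]_+ .$$
It is nonincreasing in $\ell$ and jointly concave in $(p,1/\ell)$. For a margin $g\in(0,1]$, let $\phi(\sigma)=g[g-\sigma]_+$ when $\sigma\ge0$, and $\phi(\sigma)=\infty$ when $\sigma<0$. With $\psi(p)=\sum_ip_i\ln(Np_i)\in[0,\ln N]$, define
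$$V(A,\ell)=\min_{p\in\Sigma}\Big\{\psi(p)+\ln\frac{\ell}{\lambda_{\min}}+\sum_{j\in A}\phi(\sigma_j(p,\ell))\Big\}. \tag{5}$$
The value is finite exactly when $\ell\le F_A$. In that case the minimizer is unique, and we call it $p(A,\ell)$.

Subproblem (5) uses only the active columns. Its entropy term corresponds to an exponential penalty on $\mathbf 1-W\mathbf 1$ in place of the quadratic one, and $\phi$ plays the role of the perceptron update. Level constraints come from bundle methods [12], and entropy as a measure of progress comes from totally corrective boosting [20]. Here the hard constraint $\sigma_j\ge0$ gives exactness, while the bounded margin penalty charges at most $g^2$ for each nearly tight column.

**Algorithm 2: Column Generation with Sampled Pricing** (inputs $\epsilon\in[0,1]$ and $\beta\in(0,1)$)

Run one *phase* for each $g=1,\frac12,\frac14,\dots$ with $g^{-2}<M$. A phase sets $\xi=g^2/100$ and $B=\lceil\Lambda/\xi\rceil+1$, and starts from $A=\emptyset$, $\ell=\lambda_{\min}$, $\bar\ell=\infty$. For $t=1,\dots,B$:

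1. Put $\ell_t=\ell$. Compute $\hat p^t\in\Sigma$ with $\|\hat p^t-p(A,\ell)\|_1\le g/16$, and $\hat V\in[V(A,\ell)-1,V(A,\ell)]$. If $\hat V>\Lambda$, end the phase.
2. Compute the slack estimates $\hat\sigma_j$ by (8) below.
3. *Column step.* If some $j\notin A$ has $\hat\sigma_j\le3g/8$, read one such column and add it to $A$. Compute a feasible $W$ supported on $A$ with $F(W)\le(1+\epsilon/2)F_A$, and set $\bar\ell=F(W)/(1+\epsilon)$.
4. *Level step.* Otherwise, replace $\ell$ by a level $\ell'\in[\ell,\bar\ell]$ for which $V(A,\ell')-V(A,\ell)$ is at most $2\xi$, and is at least $\xi$ unless $\ell'=\bar\ell$.
5. If $\ell\ge\bar\ell$, return $W$.

If no phase returns, read all columns and solve (1) to within a factor $1+\epsilon$.

Every iteration starts with $\ell<\bar\ell\le(1-\epsilon/4)F_A$, so step 1 is well defined. Step 4 is possible because $V(A,\cdot)$ is continuous and increasing (Lemma 1).

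### 4.3 Sampled Pricing

Estimating the scores afresh would take about $g^{-2}$ rows in every iteration. We instead estimate their changes over dyadic time intervals. Hierarchies of difference estimators appear in streaming [21] and in matrix-vector maintenance [4]. They are effective here because the *squared* displacement of $p(A,\ell)$ over any interval is controlled by the increase of $V$ over that interval.

Put $\hat p^0=0$, $\ell_0=\lambda_{\min}$ and $\hat a^0=0$. In iteration $t$, let $u=u(t)$ be $t$ minus the largest power of two dividing $t$. Define
$$e_{ij}=\Big[\hat p_i^t-\frac{\mathbb D_{ij}}{\ell_t}\Big]_+-\Big[\hat p_i^u-\frac{\mathbb D_{ij}}{\ell_u}\Big]_+,\qquad w_i=|\hat p_i^t-\hat p_i^u|+\hat p_i^u\Big(1-\frac{\ell_u}{\ell_t}\Big), \tag{6}$$
and let $\omega_t=\sum_iw_i$. Set
$$J=\lfloor\log_2B\rfloor+1,\qquad c_g=\frac{512J}{g^2}\ln\frac{2M^2B}{\beta},\qquad R_t=\lceil c_g\omega_t^2\rceil. \tag{7}$$
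Draw $R_t$ independent rows $i_1,\dots,i_{R_t}$ with probabilities $w_i/\omega_t$, read them, and compute
$$\hat a_j^t=\hat a_j^u+\frac{\omega_t}{R_t}\sum_{k=1}^{R_t}\frac{e_{i_kj}}{w_{i_k}},\qquad\hat\sigma_j=\frac{\lambda_j}{\ell_t}-\hat a_j^t. \tag{8}$$
If $\omega_t=0$, no rows are drawn and $\hat a^t=\hat a^u$.

## 5 Convergence Analysis

We begin with the direct counterpart of [22, Theorem 6]. As in Greedy AL-BCD, the subproblems on the active columns are solved exactly.

**Theorem 2 (Finite Convergence of AL with Margin Steps).** *Let $\Delta>0$, let $y^*$ be any optimal dual solution, and put $g=\Delta/F^*$ and $\chi=N\|y^*\|^2/(F^*)^2$. Algorithm 1 returns an optimal solution of (1) within*
$$1+13\,n(g)+16\chi/g^2$$
*iterations.*

Our main theorem removes the factor $\chi$, chooses the margin automatically, and accounts for the cost of pricing.

**Theorem 3 (Finite Convergence with Sampled Pricing).** *For every instance of (1) and every $\epsilon\in[0,1]$, the following hold together with probability at least $1-\beta$.*

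1. *Algorithm 2 returns a feasible $W$ with $F(W)\le(1+\epsilon)F^*$. For $\epsilon=0$ it returns an exact optimum.*
2. *It performs $O(T^*\Lambda)$ iterations and reads $O(T^*\Lambda)$ columns.*
3. *It reads $O\big(T^*\Lambda^3(\Lambda+\ln\frac1\beta)\big)$ rows.*

*The implied constants are absolute. In particular, it evaluates $\tilde O((N+M)T^*)$ dissimilarities.*

For $\epsilon>0$ no subproblem has to be solved exactly, and the accuracy enters the running time only through its logarithm.

**Theorem 4 (Running Time).** *Let $\epsilon\in(0,1]$, and count real arithmetic operations, including $\exp$ and $\ln$, at unit cost. Algorithm 2 can be implemented so that, on the event of Theorem 3, its running time is*
$$\tilde O(MT^*)+N\cdot\mathrm{poly}\big(T^*,\Lambda,\ln\tfrac1\epsilon,\ln\tfrac1\beta\big).$$

This is nearly linear in $N+M$ when $T^*$ is polylogarithmic. We have not optimized the polynomial, and we claim no gain in arithmetic time when $T^*$ is large. The number of evaluations, however, is optimal up to logarithmic factors over the whole range, since no entry need be read twice.

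**Theorem 5 (Lower Bound).** *There is an absolute constant $c>0$ such that the following holds for all integers $N,M,T\ge10^5$. Suppose a randomized algorithm reads at most $Q$ entries, and returns an optimum with probability at least $2/3$ on every instance with $\lambda_j=N$, $\mathbb D_{ij}\in\{0,1,2\}$ and $T^*\le T$. Then*
$$Q\ge c\min\{NM,(N+M)T\}.$$

Finally, the factor $M/R$ in [22] is not an artifact of the analysis. Consider Greedy AL-BCD with $R$ sampled sign patterns per iteration, activating the $L$ columns of highest approximate score, with ties going to the smaller index.

**Proposition 1 (Greedy AL-BCD Needs Quadratic Work).** *For all $\rho,\eta>0$, even $N$ and odd $M\ge3$, there is an instance with uniform costs, $\mathrm{rank}(\mathbb D)=2$ and $T^*\le101$, whose unique optimum uses one column. With probability at least $1/2$, Greedy AL-BCD does not activate that column in its first $\lfloor (M-1)/(2(R+L))\rfloor$ iterations.*

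Each of these iterations forms $R+L$ columns. For $R+L\le M/4$ the method therefore spends $\Omega(NM)$ work on this instance, while Algorithm 2 reads $\tilde O(N+M)$ entries.

## Appendix

### A Proof of Theorem 1

The value $F^*$ is a concave function of the cost vector, and the opening vector $(\|W_{:,j}\|_\infty)_j$ of any optimum is a supergradient. Concave functions are differentiable almost everywhere, and the cost vector has a density. So the optimal opening vector is almost surely unique. Let $\Omega_S\subseteq\mathbb R_{\ge0}^{M+1}$ be the set of $E$ for which it is unique and has support $S$.

Put $t_S=\beta/(2(|S|+1))$. Let $\Omega'_S$ be the translate of $\Omega_S$ obtained by adding $t_S$ to the coordinates in $S\cup\{0\}$. This translation preserves the costs in $S$ and multiplies all other costs by $e^{\nu t_S}$. Old optima keep their value, and no feasible solution becomes cheaper. Thus $F^*$ and the set of optima are unchanged, and $\Omega'_S\subseteq\Omega_S$.

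An old optimal dual solution remains feasible and optimal. In terms of the new costs, its slack at each $j\notin S$ is at least
$$(1-e^{-\nu t_S})\lambda_j\ge\nu t_S\lambda_j/2 .$$

The exponential density gives $\Pr(\Omega'_S)=e^{-\beta/2}\Pr(\Omega_S)$. The sets $\Omega'_S$ are disjoint, so their union has probability at least $1-\beta/2$. Also, with probability at least $1-\beta/2$, we have $\nu E_j\le\delta$ for all $0\le j\le M$. When both events occur, the costs lie in the stated interval, and $n(g)\le K$ for $g=\nu t_S/(2e\kappa)$. This $g$ is at most 1, because $\kappa\ge1/e$ by (2). Substituting it in (3) proves the claim. ∎

### B Proof of Theorem 2

We have $y\in C_A$ and $y^*\in C_A$ throughout. We track $\|y-y^*\|^2$.

*Step 2.* The vector $q$ is a subgradient of $s_j$ at $y$, so
$$q^T(y-y^*)\ge s_j(y)-s_j(y^*)\ge g_jF^*-\Delta/2.$$
Projection is nonexpansive and $\|q\|^2\le N$. The squared distance therefore changes by at most
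$$-\frac\Delta N\Big(g_jF^*-\frac\Delta2\Big)+\frac{\Delta^2}{4N}=r^2\Big(12-\frac{16g_j}{g}\Big).$$
This is at most $-4r^2$ when $g_j\ge g$. Otherwise it is at most $12r^2$, and that case occurs at most $n(g)$ times.

*Step 3.* The scores are $\sqrt N$-Lipschitz in the Euclidean norm. Hence every $z\in C_A$ with $\|z-y\|\le r$ lies in $C_{[M]}$ and satisfies $\mathbf 1^Tz\le F^*$. For $z=z(\rho)$ and any $v\in C_A$, the projection inequality for (4) gives
$$\|z-v\|^2\le\|y-v\|^2-\|z-y\|^2+2\rho\,\mathbf 1^T(z-v). \tag{9}$$
Taking $v=y^*$ shows that a step of length $r$ lowers the squared distance by at least $r^2$.

Suppose no such step exists. Since $z(\cdot)$ is continuous and $z(0)=y$, we have $\|z(\rho)-y\|<r$ for all $\rho$. Then (9) gives $\mathbf 1^Tv\le F^*+\|y-v\|^2/(2\rho)$ for every $v\in C_A$ and every $\rho>0$. Thus $F_A=F^*$, and the output is optimal.

After $I$ iterations without returning, these estimates give $0\le\|y^*\|^2+13r^2n(g)-r^2I$. Since $\|y^*\|^2/r^2=16\chi/g^2$, the bound follows. ∎

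### C Proof of Theorem 3

**Lemma 1.** *The function $V(A,\cdot)$ is continuous where it is finite. Let $A\subseteq A'$ and $\lambda_{\min}\le\ell\le\ell'\le F_{A'}$, and put $p=p(A,\ell)$ and $p'=p(A',\ell')$. Then*
$$V(A',\ell')-V(A,\ell)\ge\frac12\|p'-p\|_1^2+\ln\frac{\ell'}{\ell}+\sum_{j\in A'\setminus A}\phi(\sigma_j(p',\ell')). \tag{10}$$
*Moreover, for every $A$ and every $\ell\le F^*$,*
$$V(A,\ell)\le\ln(NF^*/\lambda_{\min})+g^2n(g). \tag{11}$$

*Proof.* The objective in (5) is lower semicontinuous and jointly convex in $(p,1/\ell)$, and $\Sigma$ is compact. So $V$ is a closed convex function of the single variable $1/\ell$. Such a function is continuous on its domain.

By Pinsker's inequality, the objective is 1-strongly convex in $p$ for the $\ell_1$ norm. Its value at $p'$, with parameters $(A,\ell)$, is therefore at least $V(A,\ell)+\frac12\|p'-p\|_1^2$. Changing the parameters to $(A',\ell')$ adds $\ln(\ell'/\ell)$ and the new penalties. It lowers none of the old penalties, because $\phi$ and $\sigma_j(p',\cdot)$ are both nonincreasing. This proves (10).

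For (11), evaluate (5) at $y^*/F^*$. There $\sigma_j\ge g_j\ge0$, so each penalty is at most $g^2$, and it vanishes when $g_j\ge g$. ∎

**Lemma 2.** *With probability at least $1-\beta$, every estimate computed by Algorithm 2 satisfies $|\hat\sigma_j-\sigma_j(p(A,\ell),\ell)|\le g/8$.*

*Proof.* Let $\theta=\ell_u/\ell_t\le1$. For $x,D\ge0$ we have $x-D/\ell_t=\theta(x-D/\ell_u)+(1-\theta)x$, and hence
$$0\le[x-D/\ell_t]_+-[x-D/\ell_u]_+\le(1-\theta)x.$$
Since $[\cdot]_+$ is 1-Lipschitz, it follows that $|e_{ij}|\le w_i$ in (6).

Fix a phase and a column $j$, and let $a_j^t=\sum_i[\hat p_i^t-\mathbb D_{ij}/\ell_t]_+$. Define
$$Z_t=(\hat a_j^t-\hat a_j^{u(t)})-(a_j^t-a_j^{u(t)}),$$
with $Z_t=0$ if step 2 of iteration $t$ is not reached. Condition on the history before the rows of iteration $t$ are drawn. This history determines $w$, $e$ and $R_t$. Unless $\omega_t=0$, in which case $Z_t=0$, the variable $Z_t$ is a centered average of $R_t$ independent variables in $[-\omega_t,\omega_t]$. Hoeffding's lemma and (7) give
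$$\mathbb E[e^{sZ_t}\mid\text{history}]\le e^{s^2/(2c_g)}\qquad\text{for all }s\in\mathbb R.$$

The error $\hat a_j^t-a_j^t$ is the sum of $Z$ along the deterministic chain $t,u(t),u(u(t)),\dots$, which has at most $J$ positive terms. By successive conditioning, this sum has moment generating function at most $e^{Js^2/(2c_g)}$. Its absolute value therefore exceeds $g/16$ with probability at most
$$2e^{-c_gg^2/(512J)}=\frac{\beta}{M^2B}.$$
Take a union bound over $M$ columns, $B$ iterations and at most $M$ phases. Replacing $\hat p^t$ by $p(A,\ell)$ adds at most $g/16$ to the error. ∎

**Lemma 3.** *Whatever the outcome of the sampling, a phase with margin $g$ reads $O\big(g^{-2}\Lambda^3(\Lambda+\ln\frac1\beta)\big)$ rows.*

*Proof.* Consider the iterations that reach step 2. Let $V_t$ and $p^t$ be the exact value and minimizer of (5) at the start of iteration $t$. By (10) and step 1, the values $V_t$ are nondecreasing and lie in $[0,\Lambda+1]$.

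If $u=u(t)=0$, then $\omega_t=1$. Otherwise
$$\omega_t\le\|p^t-p^u\|_1+g/8+(1-\ell_u/\ell_t).$$
Using $(1-\theta)^2\le\ln(1/\theta)$ for $\theta\in(0,1]$, and then (10), we obtain
$$\omega_t^2\le3\|p^t-p^u\|_1^2+3\ln\frac{\ell_t}{\ell_u}+\frac{3g^2}{64}\le6(V_t-V_u)+\frac{g^2}{20}.$$
The intervals $(u(t),t]$ have at most $J$ different lengths. Intervals of equal length are disjoint, and at most one of them starts at 0. Hence
$$\sum_t\omega_t^2\le J\big(1+6(\Lambda+1)\big)+Bg^2/20=O(J\Lambda).$$
The number of rows is at most $B+c_g\sum_t\omega_t^2$. Since $g^{-2}<M$, we have $B=O(\Lambda M)$. Thus $J=O(\Lambda)$ and $\ln(2M^2B)=O(\Lambda)$, and the bound follows. ∎

*Proof of Theorem 3.* We work on the event of Lemma 2.

*The level never exceeds $F^*$.* This holds initially by (2). Consider a level step from $(p,\ell)$ to $(p',\ell')$, where $p$ and $p'$ are the exact minimizers. Every $j\notin A$ has $\sigma_j(p,\ell)>g/4$. By (10),
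$$\|p'-p\|_1\le2\sqrt\xi=g/5,\qquad \ell'/\ell-1\le e^{2\xi}-1\le0.03g.$$
Thus $\|\ell'p'-\ell p\|_1\le0.23g\ell$, and $\ell'p'$ satisfies every inactive constraint. It satisfies the active constraints because $V(A,\ell')$ is finite. So $\ell'p'\in C_{[M]}$, which gives $\ell'\le F^*$.

Consequently, any $W$ returned in step 5 has $F(W)=(1+\epsilon)\bar\ell\le(1+\epsilon)F^*$. This proves claim 1.

*Every completed iteration that does not return raises $V$ by at least $\xi$.* For level steps this holds by construction. A column step adds a column $j$ with $\sigma_j(p,\ell)\le g/2$. Let $p'$ be the new minimizer and put $x=\|p'-p\|_1$. Then $\sigma_j(p',\ell)\le g/2+x$, so by (10) the increase is at least
$$x^2/2+g[g/2-x]_+\ge g^2/8\ge\xi.$$

*A phase with $T^*\le g^{-2}<M$ returns.* Let $g_0$ attain the minimum in (3). Then $g\le g_0$, so
$$n(g)\le n(g_0)\le T^*\le g^{-2}<M.$$
Some column therefore has $g_j\ge g$, and this implies $F^*\le\lambda_{\max}/g\le\lambda_{\max}\sqrt M$. By (11), $V\le\Lambda$ throughout the phase, so step 1 never ends it. If none of its $B$ iterations returned, $V$ would rise from 0 to at least $B\xi>\Lambda$, a contradiction.

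*Total cost.* The least power of 4 that is at least $T^*$ is smaller than $4T^*$. So every executed phase has $g^{-2}<4T^*$, and the final full solve is reached only if $M<4T^*$. An iteration reads at most one column. Summing $B=O(\Lambda/g^2)$ and the bound of Lemma 3 over the geometric sequence of margins proves claims 2 and 3. ∎

### D Proof of Theorem 4

Pricing costs $O(N+M)$ per iteration and $O(M+\log N)$ per sampled row. It remains to implement steps 1, 3 and 4. They have closed forms when $A=\emptyset$, so let $k=|A|\ge1$. Both $k$ and $g^{-2}$ are $O(T^*\Lambda)$.

We use the following guarantee for the ellipsoid method [3, Theorem 2.4], with bisection when $k=1$. Suppose a convex function on a cube in $\mathbb R^k$ takes values in an interval of length $\Gamma$. Then a $\zeta$-optimal point can be found with $O(k^2\log(2+k\Gamma/\zeta))$ evaluations of the function and a subgradient, and $O(k^2)$ further operations per evaluation.

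*Step 3.* Let $U_i=\min_{j\in A}(\lambda_j+\mathbb D_{ij})$, so that $U_i\le F_A$ by (2). For $x\in[0,1]^A$, define
$$G(x)=\sum_{j\in A}\lambda_jx_j+\sum_i\ \min_{0\le W_{ij}\le x_j,\ \sum_jW_{ij}\le1}\Big\{U_i+\sum_{j\in A}(\mathbb D_{ij}-U_i)W_{ij}\Big\}.$$
This function is convex, and $\min G\le F_A$. Each inner problem is a fractional knapsack, so sorting gives its value and a subgradient. Assigning the unserved part of row $i$ to a column attaining $U_i$ yields a feasible $W$ with $F(W)\le G(x)$.

On the cube, $0\le G\le k\lambda_{\max}+NF_A\le2e^\Lambda F_A$. Accuracy $\epsilon F_A/2$ is therefore reached within the stated time. The same procedure handles the final full solve, where $k=M<4T^*$.

*Step 1.* We show how to solve (5) at any level
$$\ell\le\min\{(1-\epsilon/4)F_A,\ \lambda_{\min}e^{\Lambda+2}\}. \tag{12}$$
An iteration that passes step 1 has $\ell\le\lambda_{\min}e^{\Lambda+1}$. So (12) covers the next iteration and all the trial levels used for step 4 below.

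Note that $\phi(\sigma)=\sup_{x\ge0}\{g\min(x,g)-x\sigma\}$. For $x\in\mathbb R^A_{\ge0}$, put
$$\mathcal L(p,x)=\psi(p)+\sum_{j\in A}\big(g\min(x_j,g)-x_j\sigma_j(p,\ell)\big),\qquad d(x)=\min_{p\in\Sigma}\mathcal L(p,x).$$
The minimax theorem gives $V(A,\ell)=\ln(\ell/\lambda_{\min})+\sup d$.

Let $y_A$ be a restricted dual optimum. By (12), the point $p=y_A/F_A$ satisfies
$$\sigma_j(p,\ell)\ge\lambda_j(1/\ell-1/F_A)\ge\varsigma:=\epsilon e^{-\Lambda-2}/4\qquad(j\in A).$$
Thus $d(x)\le\ln N+k-\varsigma\|x\|_1$, while $d(0)=0$. So $d$ has a maximizer in the cube $[0,(\ln N+k)/\varsigma]^A$. Since $|\sigma_j|\le e^\Lambda$, the range of $d$ on this cube has logarithm $O(\Lambda+\ln(k/\epsilon))$.

The minimizer $p(x)$ of $\mathcal L(\cdot,x)$ is characterized by $\sum_ip_i=1$ and
$$\ln(\theta/p_i)\in\partial_{p_i}\sum_{j\in A}x_j[p_i-\mathbb D_{ij}/\ell]_+\qquad\text{for all }i,$$
for a common $\theta>0$. Each $p_i$ is a continuous, nondecreasing, piecewise linear function of $\theta$ with at most $2k$ breakpoints. Sorting the breakpoints gives $p(x)$, $d(x)$ and a supergradient in $O(Nk\log(2Nk))$ operations.

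If $x$ is $\zeta$-optimal, strong convexity gives
$$d(x)+\zeta\ \ge\ \sup d\ \ge\ \mathcal L(p(A,\ell),x)\ \ge\ d(x)+\tfrac12\|p(x)-p(A,\ell)\|_1^2 .$$
Taking $\zeta=\xi/20$ yields the required $\hat p^t$, together with an underestimate of $V$ whose error is at most $\xi/20$.

*Step 4.* Let $b=\min\{\bar\ell,e\ell\}$. On $[\ell,b]$ we can estimate the increase $V(A,\cdot)-V(A,\ell)$ to within $\xi/10$. If the estimate at $b$ is at most $1.9\xi$, then (10) rules out $b=e\ell$, and we accept $b=\bar\ell$.

Otherwise, bisect in the variable $1/\ell'$ until an estimate lies in $[1.1\xi,1.9\xi]$. Until that happens, the true increases at the two ends of the bracket differ by at least $0.6\xi$.

For $\ell'\in[\ell,b]$, the level $\ell'/(1-\epsilon/4)$ is at most $F_A$, and $V$ is at most $2\Lambda+3+k$ there. Since $V$ is nonnegative, convex and nonincreasing in $1/\ell'$, its Lipschitz constant in that variable on the bracket is at most $4e\ell(2\Lambda+3+k)/\epsilon$. The initial bracket has length at most $1/\ell$. So $O(\log((\Lambda+k)/(\epsilon\xi)))$ bisections suffice. ∎

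### E Proof of Theorem 5

Replacing $T$ by $\min\{T,N,M\}$, it suffices to prove $Q=\Omega(NT)$ and $Q=\Omega(MT)$ when $T\le\min\{N,M\}$. In both constructions the unique optimum uses a single column $j^*$, so we may regard the output as a column index.

*The bound $\Omega(NT)$.* Let $n=T-4$. Fill the first $n$ columns with ones and the others with twos. Change one uniformly random entry of the first $n$ columns to zero, and let $j^*$ be its column.

The vector $y=(2-1/N)\mathbf 1$ has score $N$ on $j^*$, score $N-1$ on the rest of the first $n$ columns, and score 0 elsewhere. Its value $2N-1$ equals the cost of opening $j^*$ alone. So $y$ is optimal, the optimum uses only $j^*$, and $g=1/2$ gives $T^*\le n+4=T$.

Fix the algorithm's coins. Until it sees the zero, its queries follow a fixed sequence, and if it never sees the zero its output is fixed. Its success probability is thus at most $Q/(Nn)+1/n$. Hence $Q\ge Nn/3$.

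*The bound $\Omega(MT)$.* We use the change-of-measure argument for best-arm identification [15]. Put $h=\lfloor N/2\rfloor$ and $k=\lceil4N/\sqrt T\rceil\le5N/\sqrt T$. Under $P_0$, the columns are independent, uniformly random binary vectors with exactly $h$ ones. Under $P_j$, column $j$ has $h-k$ ones instead.

Under $P_j$, the vector $y=(1+(h-k)/N)\mathbf 1$ has slack 0 on column $j$ and slack $k$ on every other column. Its value $N+h-k$ equals the cost of opening $j$ alone. So $j^*=j$, all other columns have relative reduced cost at least $2/\sqrt T$, and $T^*\le1+T/4\le T$.

Let $q=\lfloor T/30000\rfloor$. By symmetry, the answers to successive distinct queries in one column can be generated in advance as draws without replacement. Among the first $q$ draws from column $j$, the conditional probabilities of a one under $P_0$ and $P_j$ lie in $[1/4,3/4]$ and differ by at most $2k/N\le10/\sqrt T$. The KL divergence of these $q$ draws is therefore at most $q\cdot\frac{16}{3}\cdot\frac{100}{T}<0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$.

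Suppose $Q\le Mq/10$, and let $Q_j$ count the distinct queries to column $j$. Then
$$\sum_jP_0(Q_j>q\text{ or the output is }j)\le M/10+1.$$
So for some $j$, the event that $Q_j\le q$ and the output is not $j$ has $P_0$-probability at least $0.8$. This event is determined by the coins, the other columns, and the first $q$ draws from column $j$. Its $P_j$-probability is thus at least $0.7$, which contradicts correctness. ∎

### F Proof of Proposition 1

Greedy AL-BCD starts from $W=0$ and $\alpha=0$. Each iteration forms $z=\rho(\mathbf 1-W\mathbf 1)-\alpha$ and samples $R$ columns uniformly. A sampled column $k$ gives the sign pattern $q_i^k=\mathbb 1[z_i>\mathbb D_{ik}]$. The approximate scores are $\tilde s_j=\max_k(z-\mathbb D_{:,j})^Tq^k$, with the maximum over the sampled columns. After reoptimizing $W\ge0$ on the active columns, the method sets $\alpha\leftarrow\alpha+\eta(W\mathbf 1-\mathbf 1)$.

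Split the rows into two equal groups, and put $\lambda=3N/2$ and $H=3+\rho+M\eta$. Every column is constant on each group. There are $(M-1)/2$ columns of type $(0,H)$ and $(M-1)/2$ of type $(H,0)$, and column $M$ has type $(1,1)$. This matrix has rank 2.

The vector $y=\frac52\mathbf 1$ has slack 0 on column $M$ and slack $N/4$ on all others. Its value $5N/2$ equals the cost of opening column $M$ alone. So that solution is the unique optimum, and $g=1/10$ gives $T^*\le101$.

Since $W\ge0$, we have $z_i\le\rho+M\eta<H$ during the first $M$ iterations. The pattern of a sampled column $k\ne M$ is therefore supported on the group where column $k$ is zero. For every column $j$ of the same type as $k$,
$$(z-\mathbb D_{:,j})^Tq^k\ge(z-\mathbb D_{:,M})^Tq^k .$$
Apply this to the pattern that attains $\tilde s_M$. Unless column $M$ is itself sampled, at least $(M-1)/2$ columns rank ahead of it.

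Let $t_0=\lfloor(M-1)/(2(R+L))\rfloor$. In each iteration $t\le t_0$, at most $(t-1)L$ columns are active, so at least $L$ of the higher-ranked columns are inactive. Column $M$ is then not selected, whether the ranking is over all columns or only the inactive ones. Finally, the probability that column $M$ is sampled in the first $t_0$ iterations is at most $t_0R/M\le1/2$. ∎
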